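\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Convergence of Nonconvex ADMM for Rigid Registration:\\ Any Penalty at Low Noise, Large Penalties at Any Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares registration of $M$ point sets in $\R^d$ is a rank-constrained semidefinite program. It has a natural solver, REG-ADMM, which computes $d$ eigenvectors per iteration. Singh and Chaudhury proved that this solver converges to the global optimum if the convex relaxation is tight with a spectral gap and the initialization lies in a ball whose primal radius is proportional to $1/\rho$, where $\rho$ is the penalty parameter. We improve their theorem in two directions. First, we enlarge the ball to a region that does not collapse as $\rho$ grows, and prove an explicit linear rate on it. Consequently, at low noise the spectral initialization succeeds for every $\rho>0$. Second, we remove the tightness assumption. At any noise level and from any feasible point, the whole sequence of iterates converges to a KKT point once $\rho$ exceeds an explicit threshold. For large $\rho$ the limit is globally optimal if the initial cost is below the lowest non-optimal critical value. We also show that, given a spectral gap, every initialization succeeds when $\rho$ is below a sharp threshold. In contrast, for $M\ge3$ and large $\rho$, every instance has an open set of initializations from which the iterates oscillate forever.

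\medskip
\noindent\textbf{Keywords} Rigid registration $\cdot$ Rank constraint $\cdot$ Nonconvex ADMM $\cdot$ Linear convergence $\cdot$ Tightness
\end{abstract}

\section{Introduction}

Suppose that a point configuration is observed in overlapping pieces, called patches, each in its own coordinate frame. Rigid registration is the task of assembling the patches in one frame. The patches may be subnetworks of a sensor network, range scans of an object, or fragments of a molecule \cite{cks}. A nonconvex form of the alternating direction method of multipliers (ADMM) performs well on this task \cite{adc,ssc}. Singh and Chaudhury \cite{sc} proved a local convergence theorem for it at low noise, and the purpose of this paper is to strengthen that theorem.

\subsection{Problem Statement}

Let there be $M\ge2$ patches, and let $x_{k,i}\in\R^d$ be the measured position of point $k$ in patch $i$. The least-squares estimator minimizes $\sum_{i,k}\nm{z_k-O_ix_{k,i}-t_i}^2$ over positions $z_k$, translations $t_i$ and orthogonal matrices $O_i\in\mathbb O(d)$. Put $n=Md$, and view $n\times n$ matrices as arrays of $d\times d$ blocks $[\,\cdot\,]_{ij}$. Define
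\[
\Omega=\{G\in\Sy^n: G\succeq0,\ \operatorname{rank}G\le d\},\qquad
\Theta=\{H\in\Sy^n:[H]_{ii}=I_d\text{ for all }i\}.
\]
After eliminating $z_k,t_i$ and setting $[G]_{ij}=O_i^\top O_j$, the problem becomes \cite{cks}
\begin{equation}\tag{REG-SDP}
\min\ \ip{C,G}\quad\text{subject to}\quad G\in\Omega\cap\Theta .
\end{equation}
The data matrix $C\succeq0$ is computed from the measurements. Throughout, $\ip{\cdot,\cdot}$ is the trace inner product, $\nm\cdot$ the Frobenius norm and $\nm\cdot_2$ the spectral norm.

We call the elements of $\Omega\cap\Theta$ \emph{feasible}. A feasible $G$ is a \emph{KKT point} if $(C+\Lambda)G=0$ for some block diagonal $\Lambda\in\Sy^n$. These points correspond to the critical points of the cost on $\mathbb O(d)^M$. A polynomial has finitely many critical values on this manifold, by the semialgebraic Sard theorem \cite{bcr}. We write $f_1$ for the smallest critical value above the minimum, with $f_1=\infty$ if there is none.

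\subsection{Algorithm}

Given a penalty $\rho>0$ and a pair $(H^0,\Lambda^0)$, the algorithm is
\begin{equation}\tag{REG-ADMM}
\begin{aligned}
G^{k+1}&=\Pi_\Omega\big(H^k-\rho^{-1}(C+\Lambda^k)\big),\\
H^{k+1}&=\Pi_\Theta\big(G^{k+1}+\rho^{-1}\Lambda^k\big),\\
\Lambda^{k+1}&=\Lambda^k+\rho\,(G^{k+1}-H^{k+1}).
\end{aligned}
\end{equation}
The projection $\Pi_\Theta$ overwrites the diagonal blocks with $I_d$. The projection $\Pi_\Omega$ keeps the positive eigenvalues among the $d$ largest and sets all others to zero. Ties may be broken arbitrarily.

We call $(H,\Lambda)$ \emph{admissible} if $H\in\Theta$ and $\Lambda\in\Sy^n$ is block diagonal. Every iteration returns an admissible pair, whatever its input. We therefore always take the initial pair to be admissible.

\subsection{Convex Relaxation of REG-SDP}

Replacing $\Omega$ by the positive semidefinite cone turns REG-SDP into a convex program, C-SDP, and turns REG-ADMM into a convergent algorithm, C-ADMM \cite{sajc}. Let $G^*$ solve C-SDP. By Slater's condition there is a block diagonal $\Lambda^*$ with
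\[
S:=C+\Lambda^*\succeq0,\qquad SG^*=0 .
\]
The relaxation is \emph{tight} if $G^*$ can be chosen of rank $d$; it then solves REG-SDP. Set
\[
\gamma=\lambda_{d+1}(S),\qquad \Gamma=\nm S_2,
\]
where $\lambda_j$ is the $j$-th smallest eigenvalue. If $\gamma>0$, then $G^*$ has rank $d$ and is the unique optimum.

It is shown in \cite[Theorem 2]{sc} that $\gamma>0$ when the noise is below an explicit level $\eta$. The main result of that paper \cite[Theorem 3]{sc} is that REG-ADMM then converges to $(G^*,\Lambda^*)$ provided
\begin{equation}\label{old}
\big(\rho^2\nm{H^0-G^*}^2+\nm{\Lambda^0-\Lambda^*}^2\big)^{1/2}\le\gamma .
\end{equation}

\subsection{Contribution}

Condition \eqref{old} has two limitations. Any fixed $H^0\neq G^*$ violates it once $\rho$ is large, and it gives nothing when the gap $\gamma$ closes, as happens whenever tightness is lost. Our results are as follows.
\begin{enumerate}
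\item If $H^0$ is feasible, the condition
\[
\nm{\Lambda^0-\Lambda^*}+4\Gamma M^{-1/2}\nm{H^0-G^*}\le\gamma
\]
suffices for \emph{every} $\rho>0$, and convergence is linear with an explicit rate. This condition and \eqref{old} are special cases of one statement (Theorem~\ref{thm:all}).
\item Below an explicit noise level, the spectral initialization leads to the global optimum for every $\rho>0$ (Corollary~\ref{cor:spec}). If $\rho<\gamma/M$, any initialization does (Theorem~\ref{thm:small}).
\item We prove convergence \emph{without tightness} and without any second-order condition (Theorem~\ref{thm:any}). At any noise level, every feasible $H^0$ of cost less than $f_1$ leads to a global optimum when $\rho$ is large. If the relaxation is tight but $\gamma=0$, local convergence still holds for every $\rho$ (Corollary~\ref{cor:any}).
\item The right side of the condition in item 1 cannot be raised to $14\gamma$, and the threshold $\gamma/M$ cannot be raised at all (Proposition~\ref{prop:fixed}). For $M\ge3$ and large $\rho$, some restriction on the initialization is necessary for every $C$ (Proposition~\ref{prop:cycle}).
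\end{enumerate}

\subsection{Related Work}

Besides \eqref{old}, the paper \cite{sc} treats clean data with $\Lambda^0=0$ and a penalty that is small relative to $1/\nm{H^0}$. At high noise it was known that the limit is a KKT point \emph{if} the iterates converge \cite{ssc}, and that there are no fixed points when $\rho$ is too small \cite[Section 2.6]{sc}.

The idea of showing that REG-ADMM and C-ADMM produce the same iterates is from \cite{sc}. Related local results hold for Douglas--Rachford splitting \cite{gg} and for the extragradient method \cite{gk}; the radius in \cite{gk} is again governed by the step size times the gap. The new step in Theorem~\ref{thm:all} is to control the dual error by the length of the first step, which is small at a feasible point. Convex ADMM is locally linearly convergent under strict complementarity \cite{kjy}. Our rates are explicit and hold from the first iteration.

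Standard analyses of nonconvex splitting need one smooth term \cite{lp,tp}. The closest work to Theorem~\ref{thm:any} is that of Lin, Yang, Chen and Ma \cite{lycm}, who prove convergence for large fixed penalties with two nonsmooth blocks. They add a residual term to the Lagrangian and bound the dual ascent through a transversality condition, and our proof uses both devices. Their problems combine a smooth function, a finite Lipschitz function and one uniformly prox-regular set. This does not include the splitting in REG-ADMM, which has two constraint sets, one of which is not prox-regular at matrices of rank less than $d$. Our condition is also explicit and is not confined to large penalties.

Other solvers have guarantees of their own. These include the generalized power method \cite{ling1}, Riemannian gradient descent \cite{kmc}, and factorizations of rank greater than $d$ when $\Gamma/\gamma$ is small enough \cite{ling2}.

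\subsection{Organization}

Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:concl} lists what remains open. Three lemmas are proved in the Appendix.

\section{Convergence Analysis}\label{sec:main}

After the preliminaries in Section~\ref{sec:prelim}, we treat the case $\gamma>0$ in Section~\ref{sec:low} and arbitrary data in Section~\ref{sec:high}. Section~\ref{sec:neg} gives the negative results.

\subsection{Notations and Preliminaries}\label{sec:prelim}

For $X\in\Sy^n$ we write $X=X_+-X_-$ for the decomposition into positive and negative parts. If $J$ is an orthoprojector, then $J^\perp=I-J$. The operator $\cP$ keeps the diagonal blocks of a matrix, and $\cQ$ keeps the off-diagonal blocks.

\begin{proposition}\label{prop:basic}
Let $G=XX^\top$ with $X\in\R^{n\times d}$, and suppose $\nm{\cP G-I}\le\delta<1$.
\begin{enumerate}
\item[(a)] $G$ has $d$ nonzero eigenvalues, all in $[M(1-\delta),M(1+\delta)]$. In particular, if $G$ is feasible, then $G/M$ is an orthoprojector.
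\item[(b)] For every $F\in\Sy^n$, we have $\sqrt{1-\delta}\,\nm{\cP F}\le\nm{FX}+\sqrt{M(1+\delta)}\,\nm{\cQ F}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The blocks $X_i$ of $X$ are square and $X_iX_i^\top=[G]_{ii}$. Their squared singular values therefore lie in $[1-\delta,1+\delta]$. Part (a) follows from $X^\top X=\sum_iX_i^\top X_i$. Part (b) follows from $\nm{(\cP F)X}^2\ge(1-\delta)\nm{\cP F}^2$ and $(\cP F)X=FX-(\cQ F)X$.
\end{proof}

We encode an admissible pair by its \emph{state} $A=H-\rho^{-1}(C+\Lambda)$. This is an affine bijection onto $\Sy^n$, and
\[
\nm{A-A'}^2=\nm{H-H'}^2+\rho^{-2}\nm{\Lambda-\Lambda'}^2 .
\]
Put $R^k=G^{k+1}-H^k$ and $\delta_k=\nm{R^k}$. In both algorithms, $\cP R^k=\cP G^{k+1}-I$ and
\begin{equation}\label{steps}
H^{k+1}=H^k+\cQ R^k,\qquad\Lambda^{k+1}=\Lambda^k+\rho\,\cP R^k,\qquad A^{k+1}-A^k=\cQ R^k-\cP R^k .
\end{equation}
Thus $\nm{A^{k+1}-A^k}=\delta_k$.

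Write a state as $A=G+N$, where $G$ is its projection onto $\Omega$, or onto the cone in the case of C-ADMM. Then $GN=0$, and the next state is
\begin{equation}\label{map}
A^{\rm new}=\cQ G+\cP N+I-\rho^{-1}\cQ C .
\end{equation}
For two states, let $E$ and $F$ be the differences of their $G$-parts and of their $N$-parts. The states differ by $E+F$, and their successors differ by $\cQ E+\cP F$. Expanding the squares gives
\begin{equation}\label{id}
\nm{E+F}^2-\nm{\cQ E+\cP F}^2=\nm{\cP E}^2+\nm{\cQ F}^2+2\ip{E,F}.
\end{equation}
For C-ADMM we have $\ip{E,F}\ge0$, which recovers the classical fact that its iteration is nonexpansive \cite{eb}.

Finally, let $\cU$ be the open set of matrices whose $d$-th largest eigenvalue is positive and exceeds the $(d+1)$-th largest. On $\cU$ the projection $\Pi_\Omega$ is single-valued and real analytic.

\subsection{Convergence in Low Noise Regime}\label{sec:low}

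When $\gamma>0$ we write $G^*=ZZ^\top$ with $Z\in\R^{n\times d}$, and set
\[
J=G^*/M,\qquad T=S/\rho,\qquad g=\gamma/\rho,\qquad \ell=\Gamma/\rho .
\]
Then $gJ^\perp\preceq T\preceq\ell J^\perp$, and $A^*=G^*-T$ is a fixed state of both algorithms. We measure the error by
\[
r_k=\nm{A^k-A^*}=\big(\nm{H^k-G^*}^2+\rho^{-2}\nm{\Lambda^k-\Lambda^*}^2\big)^{1/2}.
\]
Our rates come from the following one-step estimate, which is proved in the Appendix.

\begin{lemma}\label{lem:rate}
Let $\gamma>0$. Suppose either that $A^k$ has at most $d$ positive eigenvalues and $\theta=0$, or that $\theta=\rho M/\gamma<1$. Then a step of REG-ADMM satisfies $\nm{G^{k+1}-G^*}\le r_k$ and
\[
r_{k+1}^2\le\Big(1-\frac1{1+K_k}\Big)r_k^2,\qquad
K_k=\max\Big\{2M,\ \ell+r_k,\ \frac{M+(2+\theta g)r_k}{(1-\theta)g}\Big\}.
\]
\end{lemma}

We can now state the first main result.

\begin{theorem}\label{thm:all}
Let $\gamma>0$ and $\rho>0$. Suppose that some feasible $\hat H$ satisfies
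\begin{equation}\label{new}
\big(\rho^2\nm{H^0-\hat H}^2+\nm{\Lambda^0-\Lambda^*}^2\big)^{1/2}+\frac{4\Gamma}{\sqrt M}\nm{\hat H-G^*}\le\gamma .
\end{equation}
Then REG-ADMM converges to $(G^*,\Lambda^*)$, and for all $k\ge0$,
\[
r_k^2\le(1-1/K)^k\,r_0^2,\qquad K=3\Big(M+\frac\Gamma\rho+\frac{M\rho}\gamma\Big).
\]
\end{theorem}

\begin{proof}
Put $\sigma=\nm{\hat H-G^*}/\sqrt M$. By \eqref{new}, $4\ell\sigma\le g$, so $\sigma\le1/4$. We first study the auxiliary run $\hat A^k$ of C-ADMM started at $(\hat H,\Lambda^*)$, so that $\hat A^0=\hat H-T$.

\emph{The first step is short.} Let $\hat J=\hat H/M$. Since $T\succeq0$, we have $\hat H=(\hat H-\hat J^\perp T\hat J^\perp)_+$. The map $X\mapsto X_+$ is nonexpansive, so the first step has length
\[
\nm{(\hat H-T)_+-\hat H}\le\nm{T-\hat J^\perp T\hat J^\perp}\le\sqrt2\,\nm{T\hat J}\le\sqrt2\,\ell\nm{J^\perp\hat J}=\ell\nm{J-\hat J}=\frac{\ell\sigma}{\sqrt M}.
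\]
As C-ADMM is nonexpansive, it follows that for all $k$,
\begin{equation}\label{aux}
\nm{\hat A^{k+1}-\hat A^k}\le\ell\sigma/\sqrt M,\qquad\nm{\hat A^k-A^*}\le\sqrt M\sigma .
\end{equation}

\emph{The negative part hardly moves.} Fix $k$ and write $\hat A^k=G+N$ with $G=(\hat A^k)_+$. Let $E=G-G^*$ and $F=N+T$. We have $\ip{E,F}\ge0$ and $\hat A^k-\hat A^{k+1}=\cP E+\cQ F$. Hence \eqref{aux} gives
\[
\nm E\le\sqrt M\sigma,\qquad\nm{\cQ F}\le\ell\sigma/\sqrt M .
\]
From $TZ=0$ and $NG=0$ we get
\[
\nm{FZ}=\nm{NZ}=\frac{\nm{NG^*}}{\sqrt M}=\frac{\nm{NE}}{\sqrt M}\le(\ell+\nm F)\sigma .
\]
Proposition~\ref{prop:basic}(b) gives $\nm{\cP F}\le\nm{FZ}+\sqrt M\nm{\cQ F}$. Since $\nm F^2=\nm{\cP F}^2+\nm{\cQ F}^2$,
\[
\nm F\le\nm{FZ}+\sqrt{M+1}\,\nm{\cQ F}\le(\ell+\nm F)\sigma+\sqrt{3/2}\,\ell\sigma .
\]
With $\sigma\le1/4$, this yields $\nm F\le3\ell\sigma$. By Weyl's inequality, the $(d+1)$-th largest eigenvalue of $N=-T+F$ is at most $-g+3\ell\sigma<0$. Being negative, it is also the $(d+1)$-th largest eigenvalue of $\hat A^k$.

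\emph{The actual run.} Let $A^k$ be the run of C-ADMM started at $(H^0,\Lambda^0)$. By nonexpansiveness and \eqref{new}, $\nm{A^k-\hat A^k}\le g-4\ell\sigma$. So $A^k$ has at most $d$ positive eigenvalues, and $\Pi_\Omega(A^k)=(A^k)_+$. Thus $A^k$ is also the run of REG-ADMM.

Lemma~\ref{lem:rate} now applies at every step with $\theta=0$. It gives $r_k\le r_0\le g+M/4$, and therefore
\[
1+K_k\le1+\max\{2M,\ 2\ell+M/4,\ 2+3M/(2g)\}\le K.\qedhere
\]
\end{proof}

The choice $\hat H=G^*$ turns \eqref{new} into \eqref{old}. If $H^0$ is feasible, the choice $\hat H=H^0$ removes $\rho$ from the hypothesis. The penalty may then be chosen for speed: $\rho=\sqrt{\gamma\Gamma/M}$ gives $K=3M+6\sqrt{M\Gamma/\gamma}$.

A suitable feasible point can be computed by the spectral method of \cite{cks}. Let the columns of $Y\in\R^{n\times d}$ be eigenvectors for the $d$ smallest eigenvalues of $C$, scaled so that $Y^\top Y=MI_d$. Replace each block of $Y$ by a nearest orthogonal matrix to obtain $X^0$. The \emph{spectral initialization} is $H^0=X^0(X^0)^\top$, $\Lambda^0=0$.

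As in \cite{sc}, write $C=C_0+W$. Here $C_0\succeq0$ is the clean data matrix, and $C_0G_0=0$ for the feasible ground truth $G_0=Z_0Z_0^\top$.

\begin{corollary}\label{cor:spec}
Suppose $\lambda:=\lambda_{d+1}(C_0)>0$ and
\begin{equation}\label{noise}
w:=\min\{\nm W,\ 2\sqrt d\,\nm W_2\}\le\frac{\lambda^2}{50\sqrt M\,\nm{C_0}_2}.
\end{equation}
Then $\gamma>0$. For every $\rho>0$, REG-ADMM with the spectral initialization converges to the global optimum at the rate in Theorem~\ref{thm:all}.
\end{corollary}

\begin{proof}
Put $\Gamma_0=\nm{C_0}_2\ge\lambda$ and $\omega=\sqrt Mw/\lambda$, so that $\Gamma_0\omega\le\lambda/50$. We begin with the argument of \cite[Lemma 3]{sc}. Let $G$ be $G^*$ or $YY^\top$, and let $\Delta=G-G_0$. In both cases $0\preceq G\preceq MI$, $\operatorname{Tr}G=Md$ and $\ip{C,\Delta}\le0$. The matrix $\Delta$ has trace zero and at most $d$ negative eigenvalues, so its nuclear norm is at most $2\sqrt d\nm\Delta$. Using $\nm G^2\le M^2d$, we obtain
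\[
\frac\lambda{2M}\nm\Delta^2\le\lambda\ip{G,I-G_0/M}\le\ip{C_0,G}\le-\ip{W,\Delta}\le w\nm\Delta .
\]
Hence $\nm\Delta\le2\sqrt M\omega$ and $\ip{C_0,G}\le2\lambda\omega^2$.

Let $V=(G^*)^{1/2}$. Since $\cP G^*=I$ and $SV=0$,
\[
\nm{\Lambda^*}=\nm{\Lambda^*V}\le\nm{C_0V}+\nm{WV}\le\sqrt{2\Gamma_0\lambda}\,\omega+\lambda\omega\le\lambda/20 .
\]
Also $\nm W_2\le w\le\lambda/50$. Weyl's inequality gives $\gamma\ge0.93\lambda$ and $\Gamma\le1.07\,\Gamma_0$.

Let $c_j\in[0,1]$ be the singular values of $Z_0^\top Y/M$. For the best aligning $O\in\mathbb O(d)$,
\[
\nm{Y-Z_0O}^2=2M\sum_j(1-c_j)\le2M\sum_j(1-c_j^2)=\nm{YY^\top-G_0}^2/M\le4\omega^2 .
\]
Rounding the blocks at most doubles the distance to $Z_0O$. So $\nm{X^0-Z_0O}\le4\omega$, whence $\nm{H^0-G_0}\le8\sqrt M\omega$ and $\nm{H^0-G^*}\le10\sqrt M\omega$. With $\hat H=H^0$, the left side of \eqref{new} is at most $\lambda/20+42.8\,\Gamma_0\omega<0.91\lambda<\gamma$.
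\end{proof}

The level $\eta$ in \cite{sc} is a bound on $\nm W$ and is less than $\lambda^2/(2M\nm{C_0})$. The right side of \eqref{noise} is therefore at least $\eta\sqrt M\nm{C_0}/(25\nm{C_0}_2)$, which is of larger order in $M$.

The second case of Lemma~\ref{lem:rate} does not require the two algorithms to agree. For small penalties it removes the condition on the initialization.

\begin{theorem}\label{thm:small}
Suppose $0<\rho<\gamma/M$. From every initialization, REG-ADMM converges to $(G^*,\Lambda^*)$, and
\[
r_{k+1}^2\le\Big(1-\frac{1-\rho M/\gamma}{\Gamma/\rho+2r_k}\Big)r_k^2\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
Let $\theta=M/g$. As $\ell\ge M/\theta$, we have $\ell/(1-\theta)\ge\max\{4M,\ell+1\}$. The third entry of $K_k$ is at most $\theta(1+2r_k)/(1-\theta)$. Hence $1+K_k\le(\ell+2r_k)/(1-\theta)$, which proves the inequality. In particular $r_k\le r_0$, so the contraction factor stays bounded away from $1$.
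\end{proof}

\subsection{Convergence in High Noise Regime}\label{sec:high}

We now make no assumption on the noise. The two algorithms may have different limits, so we replace the comparison with C-ADMM by a descent argument.

Fix any block diagonal $\bar\Lambda$ with $\bar S:=C+\bar\Lambda\succeq0$. Both $\bar\Lambda=0$ and $\bar\Lambda=\Lambda^*$ qualify. In this subsection we set
\[
T=\bar S/\rho,\qquad\ell=\nm T_2,\qquad h=1+\ell,\qquad U^k=(\Lambda^k-\bar\Lambda)/\rho .
\]
Then $A^k=H^k-T-U^k$, and $G^{k+1}$ minimizes $L(\cdot,H^k,U^k)$ over $\Omega$, where
\[
L(G,H,U)=\ip{T,G}+\ip{U,G-H}+\tfrac12\nm{G-H}^2 .
\]
Define
\[
\Psi_k=L(G^{k+1},H^k,U^k)+3Mh\,\delta_k^2,\qquad u_k=\nm{U^k}+2\delta_k .
\]
The next two lemmas, proved in the Appendix, say that a small $\Psi_k$ forces a small $u_k$, and that a small $u_k$ makes $\Psi_k$ decrease.

\begin{lemma}\label{lem:lower}
If $\delta_k\le1/100$, then $u_k^2\le3h\Psi_k$. In particular, $\Psi_k\ge0$.
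\end{lemma}

\begin{lemma}\label{lem:descent}
Suppose $u_k\le1/(100h)$. Then $\delta_{k+1}\le1/100$ and $\Psi_{k+1}\le\Psi_k-\delta_k^2/4$. Moreover, the $d$ largest eigenvalues of $A^k$ are at least $0.99M$, and the others are at most $0.01$.
\end{lemma}

This leads to the second main result.

\begin{theorem}\label{thm:any}
Suppose $H^0$ is feasible and
\begin{equation}\label{cond}
\rho\ip{\bar S,H^0}+\nm{\Lambda^0-\bar\Lambda}^2\le10^{-6}\rho^2\big(1+\nm{\bar S}_2/\rho\big)^{-5}.
\end{equation}
Then the iterates $(G^k,H^k,\Lambda^k)$ of REG-ADMM converge to a limit $(G^\infty,G^\infty,\Lambda^\infty)$. The matrix $G^\infty$ is a KKT point, and
\begin{equation}\label{cost}
\ip{C,G^\infty}\le\ip{C,H^0}+\frac{27h}\rho\ip{(C+\Lambda^0)^2,H^0}.
\end{equation}
For each $\varepsilon>0$, the same holds for all admissible initializations close enough to $(H^0,\Lambda^0)$, with $\varepsilon$ added to the right side of \eqref{cost}.
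\end{theorem}

\begin{proof}
\emph{The initial value.} Write $H^0=X^0(X^0)^\top=MJ_0$ and $B=T+U^0$. Put
\[
a_0=\ip{T,H^0},\qquad\xi=a_0+\nm{U^0}^2,\qquad y=\nm{BX^0}.
\]
Condition \eqref{cond} says that $h^5\xi\le10^{-6}$. By Cauchy--Schwarz,
\[
y\le\sqrt{\ell a_0}+\nm{U^0}\le\sqrt{h\xi}\le10^{-3}.
\]
Comparing $G^1$ with the competitor $H^0\in\Omega$ gives
\begin{equation}\label{first}
L(G^1,H^0,U^0)-a_0=\ip{B,R^0}+\delta_0^2/2\le0 .
\end{equation}
We have $\nm{BJ_0}=y/\sqrt M$. So the Rayleigh quotient of $A^0=H^0-B$ is at least $1$ on the range of $J_0$, and the nonzero eigenvalues of $G^1$ are at least $1$. It follows that
\[
\ip{G^1,J_0^\perp}\le\nm{G^1J_0^\perp}^2=\nm{R^0J_0^\perp}^2\le\delta_0^2 .
\]
Using $T\succeq0$, we get
\[
\ip{B,R^0}=\ip{B-J_0^\perp BJ_0^\perp,R^0}+\ip{B,J_0^\perp G^1J_0^\perp}\ge-\sqrt{2/M}\,y\delta_0-\nm{U^0}\delta_0^2 .
\]
Since $\nm{U^0}\le10^{-3}$, this and \eqref{first} yield $\delta_0\le3y/\sqrt M$. Therefore
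\begin{equation}\label{start}
\delta_0<\frac1{100},\qquad\Psi_0\le a_0+27hy^2\le28h^2\xi<\frac1{30000\,h^3}.
\end{equation}

\emph{Descent.} Suppose $\delta_k\le1/100$ and $\Psi_k\le1/(30000h^3)$. Lemma~\ref{lem:lower} gives $u_k\le1/(100h)$, and Lemma~\ref{lem:descent} then carries both bounds over to $k+1$. By induction,
\begin{equation}\label{desc}
0\le\Psi_{k+1}\le\Psi_k-\delta_k^2/4\qquad(k\ge0).
\end{equation}
The sequences $U^k$ and $R^k$ are bounded. So are $G^k$ and $H^k$, by Proposition~\ref{prop:basic}(a). With the eigenvalue bounds in Lemma~\ref{lem:descent}, this places all $A^k$ in a compact subset of $\cU$.

\emph{Convergence.} We use the standard \L ojasiewicz argument \cite{ama}. On $\cU$, the quantities $R$ and $\Psi$ are real analytic functions of the state. On admissible pairs, the function $(H,U)\mapsto\min_{G\in\Omega}L(G,H,U)$ has gradient $(-\cQ R,\cP R)$. The gradient of $\nm R^2$ is $O(\nm R)$ on compact subsets of $\cU$. Hence $\nm{\nabla\Psi(A^k)}\le c_1\delta_k$ for a constant $c_1$.

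\L ojasiewicz's inequality states that each point $\bar A$ has a neighborhood on which $|\Psi(A)-\Psi(\bar A)|^\vartheta\le c\nm{\nabla\Psi(A)}$, for some $c$ and some $\vartheta\in(0,1)$. Let $e_k=\Psi_k-\lim_j\Psi_j$. The cluster points of $(A^k)$ form a compact set on which $\Psi=\lim_j\Psi_j$. A finite cover therefore gives $e_k^\vartheta\le c_2\delta_k$ for all large $k$, with fixed $c_2$ and $\vartheta$.

If some $e_k=0$, then $\delta_j=0$ for $j\ge k$ by \eqref{desc}. Otherwise, concavity gives, for large $k$,
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge\frac{1-\vartheta}{4c_2}\,\delta_k .
\]
In both cases $\sum_k\delta_k<\infty$. Thus $A^k$ converges, and $G^k$ and $H^k$ have a common limit $G^\infty\in\Omega\cap\Theta$.

Passing to the limit in $(A^k-G^{k+1})G^{k+1}=0$ gives $(C+\Lambda^\infty)G^\infty=0$. Moreover,
\[
\ip{T,G^\infty}=\lim_k\Psi_k\le\Psi_0\le a_0+27hy^2 .
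\]
This is \eqref{cost}, because $\ip{\bar\Lambda,\cdot}$ is constant on $\Theta$. Finally, feasibility of $H^0$ was used only to obtain \eqref{start}. The last assertion follows from the continuity of $\delta_0$ and $\Psi_0$ on $\cU$.
\end{proof}

\begin{corollary}\label{cor:any}
Parts (a) and (b) below hold at every noise level.
\begin{enumerate}
\item[(a)] Let $H^0$ be any feasible point, let $\Lambda^0=0$, and let
\[
\rho\ge\max\{7\nm C_2,\ 2\cdot10^6\ip{C,H^0}\}.
\]
Then REG-ADMM converges to a KKT point of cost at most $(1+31\nm C_2/\rho)\ip{C,H^0}$.
\item[(b)] Let $H^0$ be feasible with $\ip{C,H^0}<f_1$, and let $\Lambda^0$ be any symmetric block diagonal matrix. For all sufficiently large $\rho$, REG-ADMM converges to a global optimum of REG-SDP.
\item[(c)] Suppose $G^*$ has rank $d$, with $\gamma=0$ allowed. For every $\rho>0$, REG-ADMM converges to a global optimum from all admissible pairs close enough to $(G^*,\Lambda^*)$.
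\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\bar\Lambda=0$. Then $h\le8/7$, so $h^5\le2$ and $27h\le31$; also $C^2\preceq\nm C_2C$.

For (b), condition \eqref{cond} with $\bar\Lambda=0$ holds for large $\rho$, and the right side of \eqref{cost} tends to $\ip{C,H^0}$. A KKT point of cost less than $f_1$ is optimal.

For (c), apply the last assertion of Theorem~\ref{thm:any} at $(G^*,\Lambda^*)$ with $\bar\Lambda=\Lambda^*$ and $\varepsilon<f_1-\ip{C,G^*}$. The left side of \eqref{cond} and the last term of \eqref{cost} both vanish.
\end{proof}

The level $f_1$ in (b) is best possible. A KKT point and its multiplier $\Lambda$ form a fixed point as soon as $\rho M>\nm{C+\Lambda}_2$.

\subsection{Fixed Points and Oscillations}\label{sec:neg}

We first test Theorems~\ref{thm:all} and~\ref{thm:small} on a clean instance. Let every patch contain all the points, in the same coordinates, and let the centered points have scatter matrix $\gamma I_d$. The reduced cost is $\gamma\sum_i\nm{O_i-M^{-1}\sum_jO_j}^2$, so
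\begin{equation}\label{ex}
C=\gamma\,(I_M-\one\one^\top/M)\otimes I_d,\qquad G^*=\one\one^\top\otimes I_d,\qquad\Lambda^*=0,\qquad\Gamma=\gamma .
\end{equation}

\begin{proposition}\label{prop:fixed}
For the instance \eqref{ex} there is a pair $(H,\Lambda)$, with $H$ feasible and not optimal, that is a fixed point of REG-ADMM for every $\rho>\gamma/M$. It is also fixed for $\rho=\gamma/M$ if ties are broken suitably. At this pair, with $\hat H=H$, the left side of \eqref{new} is less than $14\gamma$.
\end{proposition}
\begin{proof}
Let $x=(-1,1,\dots,1)^\top\in\R^M$ and $s=(M-2)/M$, and let $e\in\R^d$ be a unit vector. Put
\[
H=xx^\top\otimes ee^\top+\one\one^\top\otimes(I_d-ee^\top),\qquad
\Lambda=\gamma\,(s\operatorname{diag}(x)-I_M)\otimes ee^\top .
\]
Thus $H$ is obtained by reflecting the first patch. With $B=s\operatorname{diag}(x)-\one\one^\top/M$,
\[
C+\Lambda=\gamma B\otimes ee^\top+\gamma(I_M-\one\one^\top/M)\otimes(I_d-ee^\top).
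\]
We have $Bx=0$ and $B\one=sx-\one$, and $B$ acts as the scalar $s\ge0$ on $\{x,\one\}^\perp$. Hence $(C+\Lambda)H=0$ and $C+\Lambda\succeq-\gamma I$. The state has eigenvalue $M$ on the range of $H$, and its other eigenvalues are at most $\gamma/\rho\le M$. So $H$ is a projection of the state onto $\Omega$, and it is the only one if $\rho>\gamma/M$. The pair is therefore fixed.

Finally, $\nm{H-G^*}^2=8(M-1)$ and $\nm\Lambda^2=4\gamma^2(M-1)/M$, and $2+4\sqrt8<14$.
\end{proof}

Next we show that the feasible initialization in Corollary~\ref{cor:any}(a) cannot be replaced by an arbitrary admissible pair, or even by a generic one. Unlike the oscillations discussed in \cite{sc}, those below occur at large penalties and also for clean data.

\begin{proposition}\label{prop:cycle}
Let $M\ge3$ and let $C$ be arbitrary. For every sufficiently large $\rho$, there is a nonempty open set of admissible initializations from which $\nm{G^k-H^k}>1$ for all $k\ge1$.
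\end{proposition}
\begin{proof}
By \eqref{map}, the iteration is $A\mapsto\Phi(A)-\rho^{-1}\cQ C$, where
\[
\Phi(A)=(\cQ-\cP)\Pi_\Omega(A)+\cP A+I .
\]
Let $A=\operatorname{diag}(a_1,\dots,a_M)\otimes I_d$, where $(a_j)$ is a permutation of $1,\dots,M$ with $a_i=M$. Then $A\in\cU$ and $\nm{\cP\Pi_\Omega(A)-I}^2=dM(M-1)>1$. The map $\Phi$ resets $a_i$ to $1$ and adds $1$ to every other $a_j$. So $A$ has period $M$, and each index is the largest exactly once per period.

By first-order perturbation theory, the derivative of $\Pi_\Omega$ at $A$ fixes the block $(i,i)$. For $j\ne i$ it multiplies the blocks $(i,j)$ and $(j,i)$ by $M/(M-a_j)$, and it annihilates all remaining blocks. Hence the derivative of $\Phi$ multiplies each block by a scalar. This scalar is zero for the block $(i,i)$ and for each off-diagonal block not involving $i$. As $M\ge3$, every block is annihilated at some step of the period. Thus $\Phi^M$ has derivative zero at $A$.

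Choose a closed ball $\mathcal B$ around $A$ that $\Phi^M$ maps into the concentric ball of half the radius. Take it so small that $\mathcal B$ and its first $M$ images lie in the open set
\[
\mathcal V=\{A'\in\cU:\nm{\cP\Pi_\Omega(A')-I}>1\}.
\]
By compactness and continuity, for large $\rho$, any $M$ steps of the actual iteration that start in $\mathcal B$ stay in $\mathcal V$ and end in $\mathcal B$. So a run started in $\mathcal B$ never leaves $\mathcal V$. It remains to note that $G^{k+1}-H^{k+1}=\cP G^{k+1}-I$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Starting REG-ADMM at a feasible point removes two restrictions from its known convergence theory. At low noise, a good feasible point works for every penalty, with an explicit linear rate. At arbitrary noise, any feasible point gives convergence for large penalties, and the limit is optimal if the initial cost is below $f_1$.

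Some questions remain. We do not know the best dependence of \eqref{new} on $\Gamma/\gamma$. The constant in \eqref{cond} has not been optimized and is too small to guide the choice of $\rho$ in practice. Finally, Proposition~\ref{prop:fixed} leaves open whether \emph{almost every} initialization succeeds for some penalties above $\gamma/M$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rate}}

Write $r=r_k$, $G=G^{k+1}$, $N=A^k-G$, $E=G-G^*$ and $F=N+T$. Define the nonnegative numbers
\[
t=\ip{G,J^\perp},\qquad b=\ip{G^*,N_-},\qquad c=\ip{G^*,N_+},\qquad\nu=\nm{N_+}_2 .
\]

\emph{Decrease.} We claim that $c\le\theta gt$. This is clear if $\nu=0$, which covers the first case of the lemma. If $\nu>0$, then $G$ has rank $d$, and the orthoprojector $J_G$ onto its range satisfies $G\succeq\nu J_G$ and $N_+\preceq\nu J_G^\perp$. Since $J$ and $J_G$ have the same rank,
\[
c\le M\nu\ip{J,J_G^\perp}=M\nu\ip{J_G,J^\perp}\le Mt=\theta gt .
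\]
(Curvature bounds of this kind for rank constraints appear in \cite{bh}.) Therefore
\[
\ip{E,F}=\ip{G,T}+b-c\ge(1-\theta)gt+b\ge0 .
\]
It follows that $\nm E\le r$. By \eqref{id},
\begin{equation}\label{dec}
r^2-r_{k+1}^2\ge\nm{\cP E}^2+\nm{\cQ F}^2+2b+2(1-\theta)gt .
\end{equation}

\emph{Primal error.} Let $B=Z^\top EZ/M$, so that $\nm B=\nm{JEJ}\le r$. Let $D$ be block diagonal with blocks $Z_iBZ_i^\top$, where $Z_i\in\mathbb O(d)$ are the blocks of $Z$. Then $DZ=ZB$, and so $D=ZBZ^\top/M+J^\perp DJ^\perp$. Also $\nm D=\sqrt M\nm B$ and $\nm D_2\le\nm B$. Hence
\[
\nm B^2=\ip{E,D}-\ip{J^\perp GJ^\perp,D}\le\sqrt M\nm B\nm{\cP E}+rt,
\]
which gives $\nm B^2\le M\nm{\cP E}^2+2rt$. Moreover, $\nm{EJ^\perp}^2=\nm{GJ^\perp}^2\le(M+r)t$. Thus
\begin{equation}\label{primal}
\nm E^2\le\nm B^2+2\nm{EJ^\perp}^2\le M\nm{\cP E}^2+2(M+2r)t .
\end{equation}

\emph{Dual error.} By Weyl's inequality, $\nm{N_-}_2\le\ell+r$ and $\nu\le r$. So $\nm{FZ}^2=\ip{G^*,N^2}\le(\ell+r)b+rc$. Proposition~\ref{prop:basic}(b) gives
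\begin{equation}\label{dual}
\nm{\cP F}^2\le2M\nm{\cQ F}^2+2(\ell+r)b+2r\theta gt .
\end{equation}
Adding \eqref{primal} and \eqref{dual} and comparing with \eqref{dec}, we obtain
\[
r_{k+1}^2=\nm{\cQ E}^2+\nm{\cP F}^2\le K_k\,(r^2-r_{k+1}^2).
\]
This is the assertion. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Drop the index $k$, write $G^{k+1}=XX^\top$, and put $a=\ip{T,G^{k+1}}$. Then $\nm{TX}^2\le\ell a$. The matrix $N=A-G^{k+1}=-T-U-R$ annihilates $X$, so $UX=-TX-RX$. Since $\cQ U=0$ and $\delta\le1/100$, Proposition~\ref{prop:basic} gives
\[
\nm U\le1.02\big(\sqrt{\ell a}+\sqrt M\delta\big).
\]
Hence $\nm U\delta\le a/2+(0.53\ell+1.02\sqrt M)\delta^2\le a/2+Mh\delta^2$, and
\[
\Psi\ge a-\nm U\delta+3Mh\delta^2\ge a/2+2M\delta^2 .
\]
As $M\ge2$, we have $u\le1.02\sqrt{\ell a}+2.44\sqrt M\delta$. By Cauchy--Schwarz,
\[
u^2\le(2.09\,\ell+2.98)(a/2+2M\delta^2)\le3h\Psi .
\]
This proves the lemma. \qed

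\subsection{Proof of Lemma~\ref{lem:descent}}

Write $\delta=\delta_k\le1/200$, $u=u_k$ and $R=R^k$. Let $A^k=G+N$ and $A^{k+1}=G'+N'$, where $G=G^{k+1}=XX^\top$ and $G'=G^{k+2}$. Put $E=G'-G$ and $F=N'-N$.

\emph{Eigenvalues.} By Proposition~\ref{prop:basic}(a), the $d$ largest eigenvalues of $A^k$ are at least $M(1-\delta)$. The others are eigenvalues of $N=-T-U^k-R$, so they lie in $[-\ell-(u-\delta),\,u-\delta]$. Now $\nm{A^{k+1}-A^k}=\delta$. By Weyl's inequality, both states have their $d$ largest eigenvalues at least $0.99M$ and their other eigenvalues in $[-h,u]$. This proves the last assertion of the lemma. It also shows that $N$ and $N'$ have spectra in $[-h,u]$.

\emph{Change of the residual.} Since $GN=G'N'=0$, we have $\ip{E,F}=b-c$, where
\[
b=\ip{G',N_-}+\ip{G,N'_-}\ge0,\qquad c=\ip{G',N_+}+\ip{G,N'_+}\ge0 .
\]
Let $J_G$ be the orthoprojector onto the range of $G$. Since $G'^2\succeq0.99M\,G'$ and $G'J_G^\perp=EJ_G^\perp$,
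\[
\ip{G',N_+}\le u\ip{G',J_G^\perp}\le\frac{u\nm{G'J_G^\perp}^2}{0.99M}\le\frac{\nm E^2}{99Mh}.
\]
The same bound holds for $\ip{G,N'_+}$. Also $\nm{E+F}=\delta$, so
\[
\nm E^2\le\delta^2+2c\le\delta^2+\tfrac2{99}\nm E^2 .
\]
Hence $2c\le\delta^2/(24Mh)$. Identity \eqref{id} now reads
\begin{equation}\label{res}
\nm{\cP E}^2+\nm{\cQ F}^2+2b=\delta^2-\delta_{k+1}^2+2c .
\end{equation}
In particular $\delta_{k+1}^2\le2\delta^2$, so $\delta_{k+1}\le1/100$.

\emph{The dual step.} We have $\nm{FX}^2=\ip{G,N'^2}\le h(b+c)$. By \eqref{steps}, $\cP R=-\cP E-\cP F$. Proposition~\ref{prop:basic}(b) therefore gives
\[
\nm{\cP R}\le1.01\Big(\nm{\cP E}+\sqrt M\nm{\cQ F}+\sqrt{h/2}\,\sqrt{2b+2c}\Big).
\]
Note that $1.01^2(1+M+h/2)\le2Mh$. By Cauchy--Schwarz and \eqref{res},
\begin{equation}\label{dualstep}
\nm{\cP R}^2\le2Mh\,(\delta^2-\delta_{k+1}^2+4c)\le2Mh\,(\delta^2-\delta_{k+1}^2)+\delta^2/6 .
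\end{equation}

\emph{The Lagrangian.} We have $G-H^{k+1}=\cP R$ and $U^{k+1}=U^k+\cP R$. By the minimality of $G'$,
\[
L(G',H^{k+1},U^{k+1})\le L(G,H^{k+1},U^{k+1})=L(G,H^k,U^k)-\tfrac12\delta^2+\tfrac32\nm{\cP R}^2 .
\]
Substituting \eqref{dualstep} gives $\Psi_{k+1}\le\Psi_k-\delta^2/4$. \qed

\begin{thebibliography}{99}
\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531--547.
\bibitem{adc} S. M. Ahmed, N. R. Das, K. N. Chaudhury. Least-squares registration of point sets over $SE(d)$ using closed-form projections. Comput. Vis. Image Underst. 183 (2019), 20--32.
\bibitem{bh} R. F. Barber, W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. Inf. Inference 7 (2018), 755--806.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.
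\bibitem{cks} K. N. Chaudhury, Y. Khoo, A. Singer. Global registration of multiple point clouds using semidefinite programming. SIAM J. Optim. 25 (2015), 468--501.
\bibitem{eb} J. Eckstein, D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55 (1992), 293--318.
\bibitem{gk} D. Garber, A. Kaplan. Low-rank extragradient methods for scalable semidefinite optimization. arXiv:2402.09081.
\bibitem{gg} C. Grussler, P. Giselsson. Local convergence of proximal splitting methods for rank constrained problems. arXiv:1710.04248.
\bibitem{kjy} S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142.
\bibitem{kmc} D. Kohli, G. Mishne, A. Cloninger. Non-degenerate rigid alignment in a patch framework. arXiv:2303.11620.
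\bibitem{lp} G. Li, T. K. Pong. Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. arXiv:1409.8444.
\bibitem{lycm} H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
\bibitem{ling1} S. Ling. Generalized orthogonal Procrustes problem under arbitrary adversaries. arXiv:2106.15493.
\bibitem{ling2} S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.
\bibitem{sajc} R. Sanyal, S. M. Ahmed, M. Jaiswal, K. N. Chaudhury. A scalable ADMM algorithm for rigid registration. IEEE Signal Process. Lett. 24 (2017), 1453--1457.
\bibitem{ssc} R. Sanyal, A. V. Singh, K. N. Chaudhury. An iterative eigensolver for rank-constrained semidefinite programming. Proc. 25th National Conference on Communications, 2019.
\bibitem{sc} A. V. Singh, K. N. Chaudhury. Convergence analysis of nonconvex ADMM for rigid registration. arXiv:1907.07729.
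\bibitem{tp} A. Themelis, P. Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. arXiv:1709.05747.
\end{thebibliography}

\end{document}
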